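\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ep}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Rotation Counts and Capture Probabilities in Passivity-Consistent Discretizations of Weakly Damped Planar Port-Hamiltonian Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove error bounds for integrators with a discrete energy balance that hold through a separatrix crossing, with constants independent of the small damping gain $\ep$. The systems are smooth and two-dimensional, have nondegenerate saddles, and satisfy an observability condition. For a smooth equilibrium-preserving method of order $r$ and small step size $h$, the number of rotations has relative error $O(h^r)$, up to one rotation. On the pendulum the implicit midpoint rule admits no such bound. The probability of capture in each energy well agrees with the Arnold--Neishtadt formula up to $O(h^r+\ep|\log\ep|)$ if one step is suitably shortened at each passage of a saddle. Constant steps give the same bound when $\ep$ exceeds a fixed power of $h$, and this restriction cannot be dropped. We construct a smooth double well system whose capture probabilities tend to $1/2$, while along a sequence $h,\ep\to0$ the constant step averaged vector field scheme sends nearly all initial states to one well.
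\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{amping} injection is the basic way to stabilize a port-Hamiltonian system. The output is fed back so that energy can only leave through the ports \cite{SJ}. If the energy has several wells, this does not tell us where a solution ends up. A pendulum makes some number of full turns before it starts to oscillate, and a particle in a double well falls to the left or to the right.

The outcome is decided when the solution crosses a separatrix. For a small damping gain $\ep$ this takes a time of order $1/\ep$, and the basins of attraction are interleaved strips of width of order $\ep$. Capture is then described by a probability. Its limit as $\ep\to0$ is given by a formula of Arnold \cite{Arn}, whose justification is due to Neishtadt, see \cite{Nei}\cite{NO}.

From geometric numerical integration \cite{HLW} come discrete gradient methods, which conserve energy exactly \cite{MQR}\cite{QM}\cite{CoH}. Celledoni and H{\o}iseth \cite{CH} used them to build discrete port-Hamiltonian systems with an exact energy balance, and further schemes of this kind are given in \cite{GKT}\cite{LMMS}. In an experiment with a lightly damped pendulum, they found that their scheme gave the right number of turns, while two other methods of the same order did not. Related experiments are reported in \cite{CR}\cite{LMMS}.

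The standard error estimate does not explain this, since its constant grows exponentially with $1/\ep$. Long-time results for weak damping are available for symplectic methods. Hairer and Lubich \cite{HL} treat the persistence of attracting tori, and Modin and S\"oderlind \cite{MS} the decay of a modified energy up to an exponentially small remainder. We know of no earlier error bound that holds through a separatrix crossing uniformly in the damping.

In this paper we ask what a discrete energy balance guarantees about the outcome. We consider smooth systems on the plane or the cylinder, under hypotheses (H1)--(H2) of Section~\ref{sec:back}, and methods of order $r$ with properties (M1)--(M3) of Section~\ref{sec:disc}. The gain $\ep$ and the step size $h$ are small, but no relation between them is assumed unless we state one. We prove the following.
\begin{itemize}
\item The exact and numerical numbers of saddle passages satisfy $|N_h-N|\le1+Ch^r(N+1)$ for arbitrary steps of size at most $h$ (Theorem~\ref{th:count}). On the pendulum, a bound of this kind forces the undamped method to preserve the separatrix exactly (Proposition~\ref{pr:nec}).
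\item For Lipschitz initial densities, the capture probabilities are correct up to $O(h^r+\ep|\log\ep|)$ if the steps are aligned with a section at each saddle, or if they are constant and $\ep\ge h^\alpha$ for a fixed $\alpha$ (Theorem~\ref{th:prob}).
\item With constant steps and no lower bound on $\ep$, the capture probabilities need not converge. We construct a $C^\infty$ example in which the second order scheme of \cite{CH} synchronizes nearly all solutions (Theorem~\ref{th:sync}).
\end{itemize}
Constant steps are the usual choice for long-time integration. In the last example they are the cause of the failure, and shortening two steps per revolution removes it.

Section~\ref{sec:back} collects the continuous theory. Section~\ref{sec:disc} contains the error bounds. Section~\ref{sec:ex} treats the pendulum and the double well, and Section~\ref{sec:concl} concludes. A distortion estimate is proved in the Appendix.

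\section{Background Theory}\label{sec:back}

\subsection{Weak Damping Injection}
Let $x=(q,p)$ belong to the plane or to the cylinder, and consider
\begin{equation}\label{PHS}
\dot x=B(x)\nabla H(x)+G(x)u,\qquad y=G(x)^T\nabla H(x),\qquad u=-\ep\phi(y).
\end{equation}
Here $B=bJ$, where $J$ is the canonical $2\times2$ skew-symmetric matrix and the function $b$ has no zeros. The sublevel sets of $H$ are compact, $\phi(0)=0$, and $y^T\phi(y)>0$ for $y\ne0$. All data are $C^\infty$. We write the closed loop as
\begin{equation}\label{CL}
\dot x=F(x):=f(x)+\ep g(x),\qquad f=B\nabla H,\qquad g=-G\phi(G^T\nabla H).
\end{equation}
Its energy balance is $\dot H=-\ep D$ with $D=y^T\phi(y)\ge0$. Both $f$ and $g$ vanish at the critical points of $H$.

\subsection{Separatrices and Capture}
We place the separatrix at the level $H=0$. Let $\A$ be a connected component of $\{0<H<E_+\}$. Throughout the paper we assume:
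\begin{itemize}
\item[(H1)] The closure of $\A$ contains a critical point of $H$, and each of its critical points is a nondegenerate saddle with $H=0$.
\item[(H2)] The output $y$ does not vanish identically on any nonconstant orbit of $f$ in the closure of $\A$.
\end{itemize}
The second hypothesis plays the role of zero-state observability. By the first, $\A$ is an annulus filled with periodic orbits of $f$. As $H\downarrow0$ they approach a closed chain of separatrices $L_1,\dots,L_m$, numbered modulo $m$ in the direction of motion. Consecutive separatrices meet in a \emph{corner} at a saddle.

Choose smooth \emph{sections} $\Gamma_1,\dots,\Gamma_m$, disjoint in $\A$. The section $\Gamma_i$ issues from the corner where $L_i$ begins, in a direction strictly between the two separatrices. It crosses each periodic orbit once and transversally, up to the level $E_+$. The saddle itself is not counted as a point of $\Gamma_i$. We call the part of $\A$ between $\Gamma_i$ and $\Gamma_{i+1}$ the $i$th \emph{cell}.

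\begin{definition}
The \emph{count} of a curve $x(t)$ starting in $\A$ is the number of times $t>0$ at which it meets a section. The curve is \emph{captured through $L_i$} if $H(x(t))<0$ for all large $t$ and the last cell it visits is the $i$th.
\end{definition}

For the pendulum $m=1$, and the count is the number of passages through the upright position. For a double well $m=2$, and $i$ identifies the well. Put
\[
\Theta_i=\int_{L_i}D\,dt>0,\qquad \Theta=\Theta_1+\dots+\Theta_m,
\]
where $t$ is the time along $f$. The Arnold--Neishtadt formula says that the probability of capture through $L_i$ tends to $\Theta_i/\Theta$ as $\ep\to0$. We do not assume it, and it is recovered in Theorem~\ref{th:prob}.

\section{Discrete Port-Hamiltonian Systems under Weak Damping}\label{sec:disc}

Fix $E_*\in(0,E_+)$, and consider initial energies up to $E_*$. Positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, may depend on the system, the sections, the method and $E_*$. They do not depend on $\ep$, on the steps or on the initial state. The parameters $\ep,h,\delta,\tilde\delta$ are assumed to lie below thresholds with the same dependence.

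\subsection{Discrete Energy Balance and Backward Error}

\begin{definition}
A one-step method $\Phi_\tau$ for \eqref{CL} is \emph{admissible of order $r\ge1$} if it is smooth in $(\tau,\ep,x)$ for small $\tau,\ep$ and for $x$ near $\{H\le E_+\}$, and
\begin{itemize}
\item[(M1)] $\Phi_\tau$ differs from the time $\tau$ flow of $F$ by $O(\tau^{r+1})$;
\item[(M2)] $\Phi_\tau$ fixes the critical points of $H$;
\item[(M3)] $H\circ\Phi_\tau\le H$ for $\tau,\ep\ge0$, with equality when $\ep=0$.
\end{itemize}
\end{definition}

\begin{example}
With $\bar x=(x+x')/2$, the averaged vector field scheme of \cite{CH} defines $x'=\Phi_\tau(x)$ by
\begin{equation}\label{AVF}
\frac{x'-x}{\tau}=B(\bar x)\bar\nabla H-\ep G(\bar x)\phi(\bar y),\qquad
\bar y=G(\bar x)^T\bar\nabla H,\qquad
\bar\nabla H=\int_0^1\nabla H(x+s(x'-x))\,ds.
\end{equation}
It has order two and satisfies $H(x')-H(x)=-\ep\tau\bar y^T\phi(\bar y)$, which gives (M3). We always take the solution $x'$ near $x$, so smoothness and (M2) follow from the implicit function theorem. The higher order schemes in the appendix of \cite{CH} are admissible for the same reasons.
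\end{example}

Let $x_{n+1}=\Phi_{h_n}(x_n)$, with $0<h_n\le h$ and $t_n=h_0+\dots+h_{n-1}\to\infty$. The \emph{numerical curve} is $x(t_n+\tau)=\Phi_\tau(x_n)$ for $0\le\tau\le h_n$. We denote its count by $N_h$, and the count of the exact solution by $N$. Following Fiedler and Scheurle \cite{FS}, we regard the numerical solution as the exact solution of a rapidly forced equation. The energy balance gives this forcing a special form.

\begin{definition}
A \emph{perturbation of size $\delta$} is a vector field $\rho(t,x)=\rho_0+\ep\rho_1$, piecewise continuous in $t$, such that $dH(\rho_0)=0$, and $\rho_0,\rho_1$ vanish at the critical points of $H$ and have $C^4$ norm in $x$ at most $\delta$.
\end{definition}

\begin{lemma}\label{le:bea}
The numerical curve of an admissible method solves $\dot x=F+\rho$, where $\rho$ is a perturbation of size $O(h^r)$. On the $n$th step, $\rho$ is a fixed function of $t-t_n$ and $x$.
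\end{lemma}
\begin{proof}
By (M1) and Taylor's formula, $(\partial_\tau\Phi_\tau)\circ\Phi_\tau^{-1}=F+\tau^rW(\tau,\ep,\cdot)$ with $W$ smooth. By (M2), $W$ vanishes at the critical points. By (M3), $dH(W)=0$ when $\ep=0$. With $\tau=t-t_n$, take $\rho_0=\tau^rW(\tau,0,\cdot)$ and $\rho_1=\tau^r(W(\tau,\ep,\cdot)-W(\tau,0,\cdot))/\ep$.
\end{proof}

For constant steps we also use the classical modified equation \cite[Ch.~IX]{HLW}.

\begin{lemma}\label{le:mod}
Fix an integer $\alpha\ge1$ and let $h_n=h$. The points $x_n$ are the values at $t=nh$ of a solution of $\dot x=\tilde F+\rho$. Here $\tilde F-F$ is a time-independent perturbation of size $O(h^r)$, and $\rho$ is a perturbation of size $O(h^{r+\alpha})$. The constants depend on $\alpha$.
\end{lemma}
\begin{proof}
Let $F^\tau=F+\sum_{j=r}^{r+\alpha-1}\tau^jF_j$ be the truncated modified field, with flow $\varphi^\tau_t$, so that $\Phi_\tau=\varphi^\tau_\tau+O(\tau^{r+\alpha+1})$. Each $F_j$ is the coefficient of $\tau^{j+1}$ in the difference between $\Phi_\tau$ and the flow of the preceding truncation. By induction, both maps fix the critical points and conserve $H$ when $\ep=0$. Hence $F_j$ vanishes at the critical points, and $dH(F_j)=0$ when $\ep=0$.

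Put $\tilde F=F^h$, and join $x_n$ to $x_{n+1}$ by the curve $\tau\mapsto\varphi^h_\tau\circ(\varphi^\tau_{-\tau}\circ\Phi_\tau)(x_n)$. The map in parentheses is the identity plus $\tau^{r+\alpha+1}$ times a smooth map. It fixes the critical points and conserves $H$ when $\ep=0$. We conclude as in Lemma~\ref{le:bea}.
\end{proof}

\subsection{Passage along a Separatrix}
After a change of the unit of energy we may assume $E_+\le1/4$. At each corner of the $i$th cell, the Morse lemma gives coordinates in which $H=\xi_1\xi_2$, the corner is the positive quadrant, and $L_i$ is the positive $\xi_1$-axis. The section has the form $\xi_2=\xi_1a(\xi_1)^2$ with $a>0$. Replacing $(\xi_1,\xi_2)$ by $(a\xi_1,\xi_2/a)$ makes it the diagonal.

Put $E=H$. Put $\theta=\log\xi_1$ near the first corner and $\theta=-\log\xi_1$ near the second. Extend $\theta$ smoothly over the cell and slightly beyond it, so that $d\theta(f)>0$ and the two sections are the two branches of
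\[
E=w^2,\qquad w:=e^{-|\theta|}.
\]
This gives coordinates $(E,\theta)$ on a region $\{|E|\le w^2,\ -E_-<E<E_+\}$ with a small $E_->0$. In this region $|\nabla H|\asymp w$ and $d\theta(f)\asymp1$. Near the corners,
\begin{equation}\label{corner}
(\xi_1,\xi_2)=(w,E/w),\qquad \partial_E=\xi_1^{-1}\partial_{\xi_2},\qquad d\theta=\pm\,d\xi_1/\xi_1 .
\end{equation}

Let the \emph{reference field} $\tilde F$ be $F$ plus a time-independent perturbation of size $\tilde\delta$. The main case is $\tilde F=F$. In Lemma~\ref{le:pass} and Proposition~\ref{pr:thr}, a \emph{solution} means a solution of $\dot x=\tilde F+\rho$ with $\rho$ of size $\delta$, and a \emph{reference solution} is one with $\rho=0$. By \eqref{corner} we have $\dot\theta\asymp1$, and
\begin{equation}\label{graph}
\frac{dE}{d\theta}=-\ep\Lambda(E,\theta)+O(\ep\delta w^2),\qquad |\Lambda|\le Cw^2,\qquad|\partial_E\Lambda|\le C,
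\end{equation}
where $\Lambda=-dH(\tilde F)/(\ep\,d\theta(\tilde F))$. Indeed, $dH(\tilde F)/\ep$ vanishes to second order at the saddles, so it is $O(w^2)$ and its $E$-derivative is bounded. The $E$-derivative of $d\theta(\tilde F)$ is $O(w^{-2})$. Finally $dH(\rho)=O(\ep\delta w^2)$ and $d\theta(\rho)=O(\delta)$.

By \eqref{graph}, the energy changes by at most $C\ep$ within the region. A solution that leaves $\Gamma_i$ with energy $E\le E_*$ therefore does one of three things:
\begin{enumerate}
\item it \emph{completes the passage}, reaching $\Gamma_{i+1}$ with an energy $E'>0$;
\item it stays in the region and tends to the next saddle, in which case we put $E'=0$;
\item it \emph{exits through $L_i$}, meaning that it reaches the lower edge $E=-w^2$.
\end{enumerate}
For the numerical curve an exit is final. On the lower edge $H\le-c|\nabla H|^2$, while in one step $|\nabla H|$ changes by a bounded factor and $H$ changes by $O(\ep h|\nabla H|^2)$. So $H$ stays negative until the next grid point, and by (M3) at all later times. Thus $N_h$ is the number of completed passages, and exit is the same as capture. This holds for the exact solution too.

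\begin{lemma}\label{le:pass}
\leavevmode
\begin{itemize}
\item[(a)] In cases 1 and 2,
\begin{equation}\label{loss}
E-E'=\ep\Big(\Theta_i+O\big(\delta+\tilde\delta+(E'+\ep)|\log(E'+\ep)|\big)\Big).
\end{equation}
The energy lost in $m$ consecutive completed passages lies between $c\ep$ and $C\ep$.
\item[(b)] For $0\le E'\le E_*$ there is a reference solution from $\Gamma_i$ with final energy $E'$. Its initial energy $Q_i(E')$ is continuous, increasing and at least $c\ep$. For $E'>0$ we have $\log Q_i'(E')=O(\ep|\log E'|)$.
\item[(c)] In cases 1 and 2, $|E-Q_i(E')|\le C\ep\delta$. In case 3, $E\le Q_i(0)+C\ep\delta$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $\Lambda_0(\theta)$ be the value of $D/d\theta(f)$ on $L_i$. Then $\int\Lambda_0\,d\theta=\Theta_i$ and $\Lambda=\Lambda_0+O(|E|+(\ep+\tilde\delta)w^2)$. Along the passage $|E(\theta)|\le\min\{w^2,C(E'+\ep)\}$, and the integral of this minimum is $O((E'+\ep)|\log(E'+\ep)|)$. The part of $\int\Lambda_0$ outside the range of the passage is $O(E'+\ep)$. Integrating \eqref{graph} gives \eqref{loss}. The lower bound for $m$ passages follows from \eqref{loss} below a fixed small energy. Above that energy it follows from (H2), compactness and continuous dependence on the vector field.

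(b) Follow the reference solution backwards from $\Gamma_{i+1}$. For $\theta\ge0$, \eqref{graph} gives $E(\theta)\ge-C\ep w^2$. For $\theta\le0$ and $E'$ below a fixed small level, the computation in (a) gives $E(\theta)\ge E'+\ep\Theta_i/2-C\ep w^2$. So the solution avoids the lower edge and meets $\Gamma_i$ with energy at least $E'/2+c\ep$. For larger $E'$ this is immediate. The monotone limit as $E'\downarrow0$ is a reference solution tending to the saddle, and it defines $Q_i(0)$.

Suppose that two solutions meet the same section at energies $E_1>E_2$. The integral of $w^2$ between the two values of $\theta$ is $(E_1-E_2)/2$. At the value of $\theta$ where the first solution meets the section, their energies therefore differ by
\begin{equation}\label{conv}
(E_1-E_2)(1+O(\ep)).
\end{equation}
A reference passage has $\theta$-length $O(|\log E'|)$, and $\ep\Lambda$ has Lipschitz constant $C\ep$ in $E$. Together with \eqref{conv} at both ends, this gives the bound on $\log Q_i'$.

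(c) In cases 1 and 2, let $\Delta(\theta)$ be the energy of the solution minus that of the reference solution with the same $E'$. Then
\begin{equation}\label{gron}
|\Delta'|\le C\ep|\Delta|+C\ep\delta w^2 .
\end{equation}
At the final end $e^{C\ep\theta}\Delta$ is zero, or tends to zero because $|\Delta|\le2w^2$. Let $\theta_1$ be the larger of the two initial values of $\theta$. Since $Q_i\ge c\ep$, we have $|\theta_1|\le C|\log\ep|$. Gronwall's inequality gives
\[
|\Delta(\theta_1)|\le C\ep\delta\int_{\theta_1}^\infty e^{-2|\theta|}e^{C\ep(\theta-\theta_1)}\,d\theta\le C\ep\delta,
\]
and \eqref{conv} proves the first claim.

For the second, suppose $E>Q_i(0)+C_1\ep\delta$, and compare with the reference solution that tends to the saddle. While $\Delta\ge0$, \eqref{gron} shows that $e^{C\ep\theta}\Delta$ can decrease by at most $C\ep\delta$ in total. If $C_1$ is large, its initial value exceeds this amount. Then $\Delta$ stays positive, and the solution cannot reach the lower edge.
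\end{proof}

\subsection{The Rotation Count}
Number the sections so that the solution starts on $\Gamma_1$. Put
\[
T_0=\mathrm{id},\qquad T_k=Q_1\circ\dots\circ Q_k,\qquad e_k=T_k(0).
\]
A reference solution completes exactly $k$ passages if its initial energy lies in $(e_k,e_{k+1}]$. We call the $e_k$ the \emph{thresholds} of $\tilde F$. The energies that occur below exceed $E_*$ by at most $O(\ep+\delta)$, so Lemma~\ref{le:pass} applies with a slightly larger $E_*$.

\begin{proposition}\label{pr:thr}
The thresholds satisfy $e_{k+1}-e_k\asymp\ep$. A solution starting on $\Gamma_1$ with energy $E\le E_*$ completes a number $k\le C/\ep$ of passages before it exits or tends to a saddle, and
\begin{equation}\label{sandwich}
e_k-Ck\ep\delta\le E\le e_{k+1}+C(k+1)\ep\delta .
\end{equation}
If it tends to a saddle, then $|E-e_{k+1}|\le C(k+1)\ep\delta$. In particular, unless $E$ is within $C\delta$ of a threshold, it exits through the same separatrix as the reference solution with the same initial state.
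\end{proposition}
\begin{proof}
Start from an energy at least $c\ep$ and apply the maps $Q_i$ in turn. By Lemma~\ref{le:pass}(a), the energy after $j$ applications is at least a constant times $(j+1)\ep$. Since $\sum_{1\le j\le C/\ep}\ep(1+|\log(j\ep)|)\le C$, part (b) gives
\begin{equation}\label{bilip}
T_k'\asymp1\quad\text{at energies at least }c\ep,\text{ uniformly in }k .
\end{equation}
By \eqref{loss}, $e_1\asymp\ep$ and $Q_k(Q_{k+1}(0))-Q_k(0)\asymp\ep$. Applying $T_{k-1}$ gives the spacing of the thresholds.

The bound on $k$ follows from Lemma~\ref{le:pass}(a). Let $E=E_0,E_1,\dots,E_k$ be the energies at the successive sections. By part (c) of that lemma, $E_{j-1}$ and $Q_j(E_j)$ differ by at most $C\ep\delta$, and both are at least $c\ep$. Hence \eqref{bilip} gives $|T_j(E_j)-T_{j-1}(E_{j-1})|\le C\ep\delta$, and so
\[
|T_k(E_k)-E|\le Ck\ep\delta .
\]
Moreover $0<E_k\le Q_{k+1}(0)+C\ep\delta$, and $|E_k-Q_{k+1}(0)|\le C\ep\delta$ if the solution tends to a saddle. The claims follow from the monotonicity of $T_k$ and \eqref{bilip}.
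\end{proof}

Now take $\tilde F=F$. Given $x_0\in\A$, follow the exact orbit backwards to the preceding section, and let $E$ be its energy there. Define $\nu(x_0)$ as the value at $E$ of the piecewise linear function that equals $k$ at $e_k$. This is a fractional count of the exact solution, with $N<\nu\le N+1$.

\begin{theorem}\label{th:count}
Assume (H1)--(H2), and let the method be admissible of order $r$. There are $C,h_0,\ep_0>0$ such that, for all $0<\ep\le\ep_0$, all step sequences with $h_n\le h\le h_0$ and $t_n\to\infty$, and all $x_0\in\A$ with $H(x_0)\le E_*$,
\[
(1-Ch^r)\,\nu-1\le N_h\le(1+Ch^r)\,\nu .
\]
Consequently
\begin{equation}\label{rel}
|N_h-N|\le1+Ch^r(N+1),
\end{equation}
and $N_h=N$ whenever $\operatorname{dist}(\nu,\Z)>Ch^r\nu$.
\end{theorem}
\begin{proof}
Join the exact orbit from the preceding section to the numerical curve. By Lemma~\ref{le:bea} the result solves $\dot x=F+\rho$ with $\delta=O(h^r)$. As a function of $E$, the quantity $\nu$ is increasing with Lipschitz constant $C/\ep$. So \eqref{sandwich} gives $(1-C\delta)N_h\le\nu\le(1+C\delta)(N_h+1)$, which is the first claim. The others follow from $N<\nu\le N+1$.
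\end{proof}

\begin{remark}
Among the states on a section with exact count $N$, the numerical count is wrong on a fraction at most $2Ch^r(N+1)$, measured in energy. A given number of rotations can thus be resolved with a step size that does not shrink with the gain, although the basins do.
\end{remark}

\subsection{Capture Probabilities}
When $h^r\gg\ep$, Theorem~\ref{th:count} no longer determines the well reached by a typical solution. One can still ask for the right statistics.

\begin{definition}
The steps are \emph{aligned} if each has length $h$, except that a step in which the numerical curve would cross a section is shortened so that it ends on that section.
\end{definition}

Alignment costs one scalar equation per passage and leaves the discrete energy balance intact.

\begin{theorem}\label{th:prob}
Assume (H1)--(H2), and let the method be admissible of order $r$. Let $x_0$ be random, with a Lipschitz density of compact support in $\A$. Suppose that either
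\begin{itemize}
\item[(i)] the steps are aligned, or
\item[(ii)] the steps are constant and $\ep\ge h^\alpha$ for a fixed integer $\alpha\ge1$.
\end{itemize}
There are $C,h_0,\ep_0>0$, depending also on the density and in case (ii) on $\alpha$, such that for $0<h\le h_0$ and $0<\ep\le\ep_0$,
\begin{equation}\label{prob}
\Big|\operatorname{Prob}(\text{capture through }L_i)-\frac{\Theta_i}{\Theta}\Big|\le C\big(h^r+\ep|\log\ep|\big).
\end{equation}
The exact solution satisfies \eqref{prob} without the term $h^r$.
\end{theorem}

The proof needs the following estimate, which is established in the Appendix.

\begin{lemma}\label{le:dist}
Fix a perturbation $\rho$ of size $\delta$. Consider the solution of $\dot x=F+\rho$ that leaves $\Gamma_i$ at $t=0$ with energy $E$, and let $P_i(E)$ be its energy on $\Gamma_{i+1}$. There is a constant $K$ such that $P_i$ is defined, Lipschitz and increasing on $[K\ep,E_*]$. There is a Lipschitz function $A$ on this interval such that, almost everywhere,
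\[
\log P_i'(E)=A(E)+O(\ep\delta),\qquad |A'(E)|\le C\Big(\frac{\ep}{E}+\frac{\ep\delta}{E^2}\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:prob}]
Choose $E_*$ above the support of the density.

(i) The grid restarts at each section, so all passages through a given cell see the same perturbation. Lemma~\ref{le:dist} therefore applies with $\delta=O(h^r)$. Put $\mu=\delta+\ep|\log\ep|$ and $R=P_m\circ\dots\circ P_1$. Let $a_0$ be a fixed multiple of $\ep$, so large that the lemma applies to every factor of $R$ at initial energies above $a_0$. Define $a_{j+1}$ by $R(a_{j+1})=a_j$, and put $I_j=(a_j,a_{j+1}]$.

By \eqref{loss}, $I_0$ has length $\ep(\Theta+O(\mu))$. The thresholds of $F$ near $I_0$ have bounded index, so they equal $\ep(\Theta_1+\dots+\Theta_k+O(\mu))$. By Proposition~\ref{pr:thr} they determine the exit, except within $O(\ep\delta)$ of a threshold. Hence the proportion of $I_0$ that exits through $L_i$ is $\Theta_i/\Theta+O(\mu)$.

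For $j\ge1$, the interval $I_j$ and its images during one revolution have length $O(\ep)$ and lie at energies $\asymp j\ep$. By Lemma~\ref{le:dist}, the essential oscillation of $\log R'$ on $I_j$ is at most $C(\ep/j+\delta/j^2+\ep\delta)$. The sum over $1\le j\le C/\ep$ is $O(\mu)$. Thus $R^j:I_j\to I_0$ changes proportions by a factor $1+O(\mu)$, and the proportion of every $I_j$ that exits through $L_i$ is $\Theta_i/\Theta+O(\mu)$.

To treat the initial distribution, foliate each cell by the curves on which $\theta/\log E$ is constant. The density, expressed in $E$, is uniformly Lipschitz on these curves. Up to the first arrival on $\Gamma_1$, the energy changes by $\ep$ times a bounded and uniformly Lipschitz function of $E$. This is because the motion takes bounded time, stays away from the saddles and meets the sections transversally. So the law of the arrival energy is within $O(\ep)$, in total variation, of a law with Lipschitz density. That density varies by $O(\ep)$ on each $I_j$, and \eqref{prob} follows.

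The same argument gives the exit probabilities for any time-independent perturbation of size $\delta$. The choice $\rho=0$ covers the exact solution.

(ii) Take $\tilde F$ from Lemma~\ref{le:mod}. By what we have just shown, its exit probabilities satisfy \eqref{prob}. Extend the curve of Lemma~\ref{le:mod} backwards along $\tilde F$ to the preceding section. The energy there has a bounded density. By Proposition~\ref{pr:thr}, the curve and the reference solution have the same exit unless this energy is within $Ch^{r+\alpha}\le C\ep h^r$ of one of $O(1/\ep)$ thresholds. This event has probability $O(h^r)$.

Finally, this curve and the numerical curve have the same grid points. Both cross the sections transversally, and both change $\theta$ and $E/w^2$ by $O(h)$ in a step. They therefore cross the same sections. An exit of the first curve gives $H<0$ at the next grid point, and hence capture of the second.
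\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Controlled Pendulum}
The pendulum of \cite{CH}, with its energy shifted by a constant, is
\[
H=\tfrac12p^2-1-\cos q,\qquad B=J,\qquad G=[0,1]^T,\qquad u=-\ep\arctan y .
\]
Both regions of rotation on the cylinder satisfy (H1)--(H2), with sections on $q=\pi$. If $H(x_0)\le0$, neither the exact solution nor the numerical curve meets a section. So for any $E_*>0$, the scheme \eqref{AVF} satisfies \eqref{rel} with $r=2$ on all of $\{H\le E_*\}$. Conservation of a nearby modified energy is not enough for this.

\begin{proposition}\label{pr:nec}
Fix the step size. Let $\Phi^\ep$ be any one-step map for the pendulum that is continuous in $(\ep,x)$ and fixes the saddle. Let $N_h(x)$ count the steps in which $q$ passes an odd multiple of $\pi$. Suppose that $|N_h-N|\le\lambda N+C$ on $\{H\le E_*\}$ for all small $\ep>0$, with $\lambda<1$ and $C$ independent of $\ep$. Then $\Phi^0$ maps $\{H=0\}$ into itself.
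\end{proposition}
\begin{proof}
Suppose not. The set $\{H=0\}$ is connected and contains the saddle, so $0<|H\circ\Phi^0|<E_*$ at one of its points. Nearby there is a point $x$ at which $H(x)$ and $H(\Phi^0x)$ are nonzero, less than $E_*$, and of opposite signs. For small $\ep$, one of $x$ and $\Phi^\ep x$ has $N=0$. The other has $N\ge c/\ep$, by Proposition~\ref{pr:thr}. Their numerical counts differ by at most one, which contradicts the assumed bound as $\ep\to0$.
\end{proof}

For the undamped implicit midpoint rule, with $\Delta=q'-q$ and $\bar q=(q+q')/2$, one finds
\[
H(x')-H(x)=\big(2\sin(\Delta/2)-\Delta\big)\sin\bar q .
\]
This is nonzero at the separatrix point $(0,2)$ for every small $h>0$. So the midpoint rule has no bound of the form \eqref{rel}. This gives a reason, in the limit of weak damping, for the difference between the two methods observed in \cite{CH}.

\subsection{Double Well with Constant Steps}
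Let $\zeta$ be a smooth nondecreasing function of $|x|$, equal to $0$ for $|x|\le2$ and to $1$ for $|x|\ge3$. Consider \eqref{PHS} with
\begin{equation}\label{DW}
H=(1-\zeta)\Big(\frac{p^2}2+\frac{q^4}4-\frac{q^2}2\Big)+2\zeta|x|^2,\qquad B=bJ,\qquad G=\gamma I,\qquad\phi(y)=y .
\end{equation}
The functions $b$ and $\gamma$ are smooth and positive, and equal to $1$ outside $3<|x|<5$. The radial derivative of $H$ is positive for $|x|\ge2$, so the critical points are one saddle and two minima. Hypotheses (H1)--(H2) hold with $E_+=100$ and sections on $q=0$. By symmetry $\Theta_1=\Theta_2$.

\begin{theorem}\label{th:sync}
Fix a Lipschitz initial density supported in $5<|x|<6$. There are such functions $b,\gamma$, and positive sequences $h_k,\ep_k\to0$, with the following property. For the scheme \eqref{AVF} applied to \eqref{DW} with constant step $h_k$ and gain $\ep_k$, the probability of capture through $L_1$ tends to $1$ along odd $k$ and to $0$ along even $k$. For the exact solution, and for the same scheme with aligned steps, it tends to $1/2$.
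\end{theorem}

The construction switches the numerical rotation number between two nearby rational values. Alternating the two resonances moves nearly all solutions towards a common phase.

\begin{lemma}\label{le:sync}
Suppose $b=\gamma=1$ on an open ring $Z=\{r_1<|x|<r_2\}$ with $3<r_1<r_2<5$. Fix $k\ge1$ and $i\in\{1,2\}$. For every large integer $\ell$ there are $h,\ep=O(1/\ell)$ and a smooth change of $b,\gamma$, supported in $Z$ and of $C^k$ norm $O(1/\ell)$, after which \eqref{AVF} with constant step $h$ is captured through $L_i$ with probability $1-O(1/\ell)$.
\end{lemma}
\begin{proof}
The constants in this proof do not depend on $\ell$. Put $M=2\ell^{k+2}$ and $d=\ell^{-\alpha}$, where the integer $\alpha\ge2$ will be chosen large depending only on $k$. Write $z=q-\mathrm ip=\exp(-s+2\pi\mathrm i\vartheta)$, and fix a closed band $s_0\le s\le s_1$ inside $Z$.

\emph{Step 1: prescribing the map.} In $Z$ the scheme reads $(z'-z)/(z'+z)=2h(\mathrm ib-\ep\gamma^2)$, with $b,\gamma$ evaluated at the midpoint. It coincides with the map
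\begin{equation}\label{skew}
(s,\vartheta)\mapsto\big(s+d,\ \vartheta+1/\ell+a(s,\vartheta)\big)
\end{equation}
if at each midpoint
\begin{equation}\label{realize}
2hb=\frac{\sin\eta}{\cosh d+\cos\eta},\qquad 2h\ep\gamma^2=\frac{\sinh d}{\cosh d+\cos\eta},\qquad\eta=2\pi(1/\ell+a).
\end{equation}
Define $h$ and $\ep$ so that $a=0$ gives $b=\gamma=1$. Then $h\asymp1/\ell$ and $\ep\asymp\ell d$, so $\ep\ge h^\alpha$ for large $\ell$.

Suppose that $a$ is smooth and supported in the band, with $\|a\|_{C^k}=O(\ell^{-2})$. Then $z\mapsto(z+z')/2$ is within $O(1/\ell)$ of the identity in $C^k$, and is a diffeomorphism onto its image. So \eqref{realize} defines a change of $b,\gamma$ of the required support and size. It remains to choose $a$.

\emph{Step 2: two kinds of stage.} For a smooth function $\Psi(s)$ and a constant $\chi_0$, define the phases
\[
\chi=s/d+\chi_0,\qquad\psi=\vartheta-\Psi(s),\qquad v=\ell\psi+\chi .
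\]
The map \eqref{skew} leaves $\chi$ unchanged modulo $1$. We use two kinds of intervals of $s$, called stages.
\begin{itemize}
\item On a stage of type I, $\Psi'=1/(\ell d)$. There $v$ equals $\ell\vartheta$ plus a constant.
\item On a stage of type II, $\Psi'=M/((M\ell+1)d)$. There $Mv+\psi$ equals $(M\ell+1)\vartheta$ plus a constant.
\end{itemize}
To these we attach the following flows, in which $\chi$ is fixed and $\dot\psi=\dot v/\ell$:
\[
\text{I:}\quad\dot v=\pm\sin2\pi v\ \text{ for time }T=M,\qquad\quad
\text{II:}\quad\dot v=-M^{-2}\sin2\pi(Mv+\psi)\ \text{ for time }T=1 .
\]
On its stage, each flow is generated by a vector field on the $\vartheta$-circle that does not depend on $s$.

Place $2\ell+1$ stages in the interior of the band, in the order I, II, I, \dots, II, I, with lengths and gaps $\asymp1/\ell$. Interpolate $\Psi'$ smoothly in the gaps, and put $\Psi'=1/(\ell d)$ elsewhere. For each stage take a smooth ramp $\beta(s)$ that rises from $0$ to $1$ in its middle third. The step from $s$ to $s+d$ is defined as follows. If $s$ lies in a stage, apply its flow to $\vartheta$ for the time $T(\beta(s+d)-\beta(s))$. Then, in all cases, add $\Psi(s+d)-\Psi(s)$ to $\vartheta$. The times telescope, so crossing a stage applies exactly the time $T$ flow to $(\chi,\psi)$. Between stages these phases are constant modulo $1$.

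This defines $a$. The two rotation numbers differ by at most $1/(M\ell^2)$, so the variation of $\Psi'$ contributes $O(\ell^{k-2}/M)$ to $\|a\|_{C^k}$. The flows contribute $d$ times a power of $\ell$ that depends only on $k$. Hence $\|a\|_{C^k}=O(\ell^{-2})$ if $\alpha$ is large. At a cost of the same kind we may add to $\Psi$, after the last stage, a smooth ramp of any height in $[0,1]$.

\emph{Step 3: synchronization.} Call an orbit \emph{good} if, on entering the band, $\operatorname{dist}(\chi,\frac12\Z)\ge1/\ell$ and $\operatorname{dist}(v,\frac12+\Z)\ge1/\ell$. The other phases fill an area at most $6/\ell$ of the torus. Averaging over $\chi_0$ and the additive constant in $\Psi$, we can choose these constants so that orbits are good with probability at least $1-6/\ell$.

Use the minus sign in the first stage. For a good orbit it brings $v$ within $M^{-3}$ of an integer. Suppose inductively that $|v-\bar v|\le M^{-3}$ with $\bar v\in\frac12\Z$, and put $\bar\psi=(\bar v-\chi)/\ell$. Then $\operatorname{dist}(\bar\psi,\frac12\Z)\ge\ell^{-2}$.

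During the next stage of type II, $v$ moves by at most $M^{-2}$. As $M$ is even, $Mv+\psi$ stays within $3/M\le\ell^{-2}/2$ of $\bar\psi$ modulo $1$. So the sine has the sign of $\sin2\pi\bar\psi$, and modulus at least $2\ell^{-2}$. At the end of the stage, $v-\bar v$ has the sign of $-\sin2\pi\bar\psi$, and modulus between $M^{-3}$ and $2M^{-2}$.

In the following stage of type I, choose the sign that makes $\bar v$ repelling. The signs alternate, and they are the same for all good orbits. This stage multiplies $\tan\pi(v-\bar v)$ by $e^{2\pi M}$. It therefore brings $v$ within $M^{-3}$ of $\bar v-\frac12\operatorname{sign}(\sin2\pi\bar\psi)$, which continues the induction.

Each pair of stages thus moves $\bar\psi$ by $1/(2\ell)$ in the direction of the nearest integer. After $\ell$ pairs, every good orbit has $\operatorname{dist}(\psi,\Z)\le1/\ell$.

\emph{Step 4: choosing the well.} Once an orbit is a fixed distance inside the band's inner edge, it follows the scheme for the original $b,\gamma$. Apply Lemma~\ref{le:mod} and Proposition~\ref{pr:thr} to that system, which does not depend on $\ell$. Choose $x_*\in\Gamma_1$ in this inner part of $Z$, with energy halfway between two consecutive thresholds of $\tilde F$ between which the exit is through $L_i$. Choose the last ramp so that $\psi(x_*)\in\Z$.

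Near $x_*$ we have $\vartheta-\vartheta(x_*)=\psi+(s-s(x_*))/(\ell d)$ modulo $1$. Every good orbit therefore crosses $\Gamma_1$ with $s-s(x_*)=O(d)$, that is, with energy $H(x_*)+O(\ep/\ell)$. This is at distance at least $c\ep$ from all thresholds, while $\delta=O(h^{2+\alpha})=o(\ep)$. By Proposition~\ref{pr:thr} the orbit is captured through $L_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sync}]
Start from $b=\gamma=1$, and choose disjoint rings $Z_1,Z_2,\dots$ as in Lemma~\ref{le:sync}. Apply the lemma successively in $Z_k$, with $i=1$ for odd $k$ and $i=2$ for even $k$. Take $\ell$ so large that $h_k,\ep_k<1/k$, that the capture probability exceeds $1-1/k$, and that the change has $C^k$ norm below $2^{-k-1}$.

For fixed $h$ and $\ep$, capture through $L_i$ means that some iterate lies in the corresponding component of $\{H<0\}$. Each iterate depends continuously on $(b,\gamma)$ in $C^1$. By Fatou's lemma the capture probability is lower semicontinuous in $(b,\gamma)$. We can therefore take the changes so small that, for each $k$, the sum of all later changes leaves the $k$th strict inequality intact. The series of changes converges in $C^\infty$ and gives the required system. The last statement of the theorem is Theorem~\ref{th:prob}.
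\end{proof}

\begin{remark}
By Theorem~\ref{th:prob}(ii), $\ep_k$ tends to zero faster than every power of $h_k$. The rotation counts in this example still obey \eqref{rel}, and the discrete energy balance is exact, so neither reveals the failure.
\end{remark}

\section{Conclusion}\label{sec:concl}
For two-dimensional port-Hamiltonian systems satisfying (H1)--(H2), admissible methods compute the rotation count with a relative error that is uniform in the small damping gain. With aligned steps, the capture probabilities are uniformly accurate as well. With constant steps they are accurate for gains above any fixed power of the step size, and they can be entirely wrong for smaller gains.

The results assume that the implicit equations and the alignment are solved exactly, and we have not computed the constants. The counterexample is smooth but not analytic. We leave open whether constant steps can fail in the same way for analytic systems, and we make no claim in higher dimensions.

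\appendix[Distortion of the Passage Map]
We prove Lemma~\ref{le:dist} by adapting the classical flux formula for the derivative of a Poincar\'e map.

Take $K$ so large that the energy stays in $[E/2,2E]$ during the passage. Use the coordinates $\sigma=\log H$ and $\theta$, and put $\sigma_0=\log E$. Near a corner,
\[
\partial_\sigma=\xi_2\partial_{\xi_2},\qquad\partial_\theta=\pm(\xi_1\partial_{\xi_1}-\xi_2\partial_{\xi_2})
\]
are linear vector fields. So the first and second $(\sigma,\theta)$-derivatives of a function bounded in $C^2$ are $O(w)$. They are $O(w^2)$ if the function vanishes to second order at the saddles.

Let $V=F+\rho$. Then $\dot\sigma$ is $\ep e^{-\sigma}$ times a function that vanishes to second order at the saddles. Since $V$ vanishes there, \eqref{corner} gives $\dot\theta=a_1+a_2e^\sigma/w^2$ near the corners, with $a_1,a_2$ bounded in $C^2$. The first and second derivatives of both right hand sides are thus $O(w+E/w^2)$, and the integral of this quantity over the passage is bounded. The initial point is $(\sigma_0,\sigma_0/2)$. By the variational equations and Gronwall's inequality, the first two $\sigma_0$-derivatives of $(\sigma(t),\theta(t))$ are bounded throughout the passage.

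The function $\theta+\sigma/2$ vanishes on $\Gamma_{i+1}$, and for large $K$ it increases at a rate at least $c$. Hence the arrival time $t_*=O(|\log E|)$ and $\log P_i$ are Lipschitz functions of $\sigma_0$, with bounded constants.

Let $\Omega$ be the area form with $\Omega(f,\cdot)=dH$, and put
\[
\omega=\Omega(F,\cdot)=dH+\ep\,\Omega(g,\cdot).
\]
Then $d\omega=\ep\kappa\Omega$, where $\kappa$ is the divergence of $g$ with respect to $\Omega$. Also
\[
\omega(V)=\omega(\rho)=\ep\big(dH(\rho_1)+\Omega(g,\rho)\big)=O(\ep\delta w^2).
\]
For $X(t)=\partial x(t)/\partial\sigma_0$, Cartan's formula gives
\begin{equation}\label{flux}
\frac{d}{dt}\omega(X)=\ep\kappa\,\omega(X)+\ep\,\varpi(X),\qquad
\varpi=\kappa\,\Omega(\rho,\cdot)+d\big(dH(\rho_1)+\Omega(g,\rho)\big).
\end{equation}
The one-form $\varpi$ vanishes at the saddles and has $C^2$ norm $O(\delta)$. So $\varpi(X)$ and its $\sigma_0$-derivative are $O(\delta w^2)$. Put
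\[
I(t)=\ep\int_0^t\kappa\,dt',\qquad S=\int_0^{t_*}e^{-I}\varpi(X)\,dt .
\]
We have $I=O(\ep|\log\ep|)$ and $S=O(\delta)$. As functions of $\sigma_0$, $I(t)$ and $I(t_*)$ have Lipschitz constant $O(\ep)$, and $S$ has Lipschitz constant $O(\delta)$.

On the section $\Gamma_j$ we can write $\omega=(1+\ep c_j(E))\,dE$. Near the corner $c_j$ is a smooth function of $\sqrt E$, so it is bounded and Lipschitz in $\log E$. In particular $\omega(X(0))=E(1+\ep c_i(E))$.

For almost every $\sigma_0$, the arrival point has $\sigma_0$-derivative $X(t_*)+t_*'V$. This includes the set where $t_*$ is a jump time of $\rho$, since $t_*'=0$ almost everywhere on that set. At arrival $\omega(V)=O(\ep\delta E)$. Solving \eqref{flux} and dividing by $E$, we obtain
\[
\big(1+\ep c_{i+1}(P_i)\big)P_i'(E)=e^{I(t_*)}\Big(1+\ep c_i(E)+\frac{\ep S}{E}\Big)+O(\ep\delta).
\]
Hence $P_i'$ is close to $1$, and $\log P_i'=A+O(\ep\delta)$ with
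\[
A=I(t_*)+\log\Big(1+\ep c_i(E)+\frac{\ep S}{E}\Big)-\log\big(1+\ep c_{i+1}(P_i)\big).
\]
The bounds above give $|dA/d\sigma_0|\le C(\ep+\ep\delta/E)$, which proves the lemma. \hfill$\square$

\end{document}
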